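# Critical Exponents from Clean Training to Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimized adversarial training loss is expected to leave the clean training loss linearly in the attack strength $\epsilon$, and the critical attack strength is estimated by extrapolating this line. We ask for the true order $\epsilon^\alpha$ of the increase in two-layer ReLU networks. Under the square loss, one output forces $\alpha\ge1$, but two outputs do not. In one-dimensional regression with Gaussian noise, a skip connection, and width proportional to the sample size, $\alpha=2/3$ with probability tending to 1. In higher dimension, five hidden nodes produce every rational exponent in $(0,2)$, and no ReLU architecture produces an irrational one. Under the cross-entropy loss, a similar change occurs between two and three classes. We also give an extrapolation rule that adapts to the exponent.

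## 1 Introduction

Xing, Song and Cheng (2022) describe the passage from clean to adversarial training through a critical attack strength $\epsilon^*$, at which the adversarial training loss reaches the clean testing loss. To find it cheaply, they train with a few weak attacks and extrapolate along a straight line. Their Proposition 2 supports this for linear regression, and their empirical loss curves for neural networks are close to linear.

For a fixed network, the increase in loss is indeed $O(\epsilon)$. However, adversarial training chooses a new network for every $\epsilon$. If the clean infimum can be approached only by networks that become steeper and steeper at the training points, this first-order picture fails for the minimized loss.

This paper asks for the *critical exponent* of the transition: at what power of $\epsilon$ does the minimized adversarial training loss leave the clean one, and which powers can occur?

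**Contributions** For two-layer ReLU networks, the answer depends on the number of outputs. One output rules out exponents below 1 (Proposition 2). For two or more outputs, we prove the following.

- For distinct one-dimensional inputs and networks with a skip connection, the smallest possible exponent is $2/3$. It is also the typical exponent on noisy data, and the lower bound has a constant independent of the sample size (Theorem 1).
- At every width $h\ge5$, the exponents below 2 that occur under the square loss are exactly the positive rationals. Under the cross-entropy loss with at least three classes, every rational in $(0,1)$ occurs (Theorem 2).
- Linear extrapolation can therefore miss $\epsilon^*$ by an unbounded factor. Under the square loss, a second pilot attack repairs it as the generalization gap vanishes (Proposition 3).

These results concern the infimum over unrestricted weights. They do not contradict the nearly linear curves observed under early-stopped SGD.

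## 2 Other Related Works

**Clean Training** Lim et al. (2022) show that the clean infimum of a two-layer network need not be attained. With one output and ReLU activation it is attained under the square loss (Le et al., 2023; see also Arora et al., 2018), and Proposition 2 follows that argument. Coalescing knots are a classical difficulty in spline fitting (Jupp, 1978).

Bertschinger et al. (2023) prove that training with two outputs is $\exists\mathbb R$-complete. We borrow two ideas from them: collinear samples can fix the role of every node, and a second output creates nonlinear constraints. Their reduction concerns exact fitting, whereas we need estimates that survive approximate fitting with diverging weights.

**Adversarial Training** Bartl et al. (2021) compute the first-order expansion of a distributionally robust optimal value, assuming that optimizers exist and accumulate at a clean optimizer. Bungert and Stinson (2024) identify the first-order term in nonparametric binary classification as a perimeter. Cubuk et al. (2017) measure power laws for the adversarial error of fixed trained networks. To our knowledge, no exponent below 1 has been established for the minimized training loss of a fixed architecture.

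## 3 Adversarial Training

Let $\phi(t)=\max(t,0)$. A two-layer network with $h$ hidden nodes and $k$ outputs is

$$f(x)=a_0+\sum_{j=1}^h a_j\,\phi(w_j^\top x+b_j),\qquad x\in\mathbb R^d,\quad a_j\in\mathbb R^k. \tag{1}$$

A *skip connection*, when mentioned, adds a trainable linear term $Vx$. The loss $l$ is either the square loss $|f-y|^2$, with $|\cdot|$ the Euclidean norm, or the cross-entropy loss for $k+1$ classes with logits $(f,0)$. The attack norm $\|\cdot\|$ is $\mathcal L_2$ or $\mathcal L_\infty$. Given $S=\{(x_i,y_i)\}_{i=1}^n$, define

$$\widehat R(f,\epsilon)=\frac1n\sum_{i=1}^n\max_{\|z\|\le\epsilon}l(f(x_i+z),y_i),\qquad \widehat R_S(\epsilon)=\inf_f\widehat R(f,\epsilon),$$

and let $G(\epsilon)=\widehat R_S(\epsilon)-\widehat R_S(0)$. The **critical exponent** is $\alpha$ if $G(\epsilon)=\Theta(\epsilon^\alpha)$ as $\epsilon\downarrow0$, with the data and architecture fixed. It is $\infty$ if $G$ vanishes near 0.

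Let $\Delta>0$ be the amount by which the clean testing loss exceeds $\widehat R_S(0)$, which we treat as a given number. The critical strength and its linear extrapolation from a pilot strength $\epsilon_1$ are

$$\epsilon^*=\sup\{\epsilon:G(\epsilon)\le\Delta\},\qquad \widehat\epsilon=\epsilon_1\Delta/G(\epsilon_1).$$

Standard real algebraic geometry shows that the exponent exists under the square loss.

**Proposition 1.** *Under the square loss, for any data set and any ReLU architecture of any depth, either $G$ vanishes near 0, or $G(\epsilon)=C\epsilon^\alpha(1+O(\epsilon^\tau))$ for some $C,\tau>0$ and some rational $\alpha>0$.*

All proofs are in the appendix.

## 4 Intuitions from Simple Models

**One Output** Here the linear picture is correct as an upper bound, up to a logarithm.

**Proposition 2.** *Let $k=1$ in (1), with or without a skip connection. For every data set, $G(\epsilon)=O(\epsilon)$ under the square loss, and $G(\epsilon)=O(\epsilon\log(1/\epsilon))$ under the cross-entropy loss.*

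**One Input** For $d=1$, the networks with a skip connection are exactly the continuous piecewise affine maps with at most $h$ knots. We call these splines.

Suppose a spline passes from an affine map $f_-$ to another, $f_+$, along a ramp with knots $-\lambda\delta$ and $(1-\lambda)\delta$, where $0<\lambda<1$. With $D=f_+-f_-$,

$$f(0)=f_-(0)+\lambda D(0)+\lambda(1-\lambda)\delta D',\qquad f'(0)=f_-'+\frac{D((1-\lambda)\delta)}{\delta}. \tag{2}$$

With one output, a change of $\lambda$ can absorb the term containing $D'$. With two outputs, this term can point across $D(0)$ and away from the response at 0. A ramp of width $\delta$ then costs order $\delta$ in clean loss, while the attack costs order $\epsilon^2/\delta^2$. The best compromise costs order $\epsilon^{2/3}$.

The next theorem shows that nothing worse happens in one dimension, and that noise forces such ramps.

**Theorem 1.** *Consider $d=1$, the square loss, and networks with a skip connection.*

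- *(a) For every $h$, every $k$, and every data set with distinct inputs, $G(\epsilon)=O(\epsilon^{2/3})$.*
- *(b) Fix $k\ge2$ and $0<\rho<1/2$, and let $h=\lfloor\rho n\rfloor$. Let $x_i=i$ and $y_i=\theta_0x_i+\varepsilon_i$, where $\theta_0\in\mathbb R^k$ and the $\varepsilon_i$ are independent $N(0,I_k)$. There is $c=c(\rho,k)>0$ such that, with probability tending to 1,*

$$G(\epsilon)\ge c\,\epsilon^{2/3}\qquad\text{for all }0\le\epsilon\le1.$$

*In particular, in (b) the critical exponent equals $2/3$ with probability tending to 1.*

**Remark 1.** *Without the skip connection, the bound in (b) holds in the form $G(\epsilon)\ge c\,\epsilon^{2/3}-O(1/n)$.*

## 5 Exponents in Higher Dimension

When the input dimension is free, rationality is the only restriction on exponents below 2.

**Theorem 2.** *Fix $h\ge5$ and $k\ge2$ in (1).*

- *(a) Under the square loss, a number $\alpha\in(0,2)$ is the critical exponent of some data set if and only if it is rational.*
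- *(b) Under the cross-entropy loss with $k+1$ classes, every rational $\alpha\in(0,1)$ is the critical exponent of some data set.*

A hidden node always contributes along the same output direction. With two outputs, the slope $u$ of that direction acts as a multiplier shared by all samples. Our data set forces certain activations to satisfy, up to the fitting error,

$$X_{i+1}=uX_i\quad(-p\le i<q),\qquad X_0=1,\qquad X_q=0. \tag{3}$$

The last equation makes the clean error at least of order $|u|^q$. The other end of the chain needs a weight of order $|u|^{-p}$, which the attack exploits. Balancing the two gives $\alpha=2q/(p+q)$ in (a). Part (b) repeats the same inputs with several labels.

## 6 What Can We Do If $\alpha\ne1$?

One can estimate the exponent from a second pilot attack. Define

$$\widehat\alpha=\log_2\frac{G(2\epsilon_1)}{G(\epsilon_1)},\qquad \widetilde\epsilon=\epsilon_1\left(\frac{\Delta}{G(\epsilon_1)}\right)^{1/\widehat\alpha}.$$

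**Proposition 3.** *In the setting of Proposition 1, suppose $\alpha<\infty$. As $\Delta\to0$, uniformly over $0<\epsilon_1\le\epsilon^*$,*

$$\widehat\epsilon/\epsilon^*=(1+o(1))(\epsilon_1/\epsilon^*)^{1-\alpha},\qquad \widetilde\epsilon/\epsilon^*\to1.$$

Thus, when $\alpha<1$, a weaker pilot attack makes linear extrapolation underestimate $\epsilon^*$ more severely.

## 7 Conclusion

With two outputs, the adversarial training loss of a two-layer ReLU network can leave the clean loss with infinite slope. The exponent $2/3$ is typical in a simple noisy model, and every rational exponent below 1 is possible. We leave open the typical exponent in higher dimension, and the possible exponents of deeper networks with one output.

## A Proofs

Sections A.1 and A.2 prove the two theorems, and Section A.3 proves the propositions.

### A.1 Theorem 1

We first bound the value of a knot in the model of part (b). The skip connection absorbs $\theta_0$, so take $\theta_0=0$. Let $E(m)$ be the infimum of the *total error* $\sum_i|f(x_i)-y_i|^2$ over splines with at most $m$ knots.

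**Lemma 1.** *There are $\Gamma\ge1$ and $\gamma\in(0,1)$, depending only on $(\rho,k)$, such that with probability tending to 1,*

$$E(m-6)\le E(m)+\Gamma\quad(m\ge h),\qquad E(h-3j)\ge E(h)+\gamma j\quad(0\le3j\le h).$$

*Proof of Lemma 1.* Take a spline with $m$ knots, adding dummy knots if needed, and form $\lfloor m/10\rfloor$ disjoint groups of ten consecutive knots. With probability tending to 1, $\sum_i|y_i|^2\le1.5kn$. Then the interval spanned by some group has $\sum|y_i|^2\le\Gamma:=20k/\rho$. Replace the spline there by zero, with a short connecting ramp at each end. This uses four knots instead of ten and proves the first inequality.

At most $h$ of the $\lfloor(n-1)/2\rfloor$ disjoint intervals $(2i-1,2i+1)$ contain a knot. On each remaining interval, the second difference of the residuals equals that of the noise, up to sign. Choose $t>0$ with $P(|N(0,6I_k)|<t)<(1-2\rho)/2$. By the law of large numbers for 1-dependent sequences, with probability tending to 1, every spline with at most $h$ knots has at least $(1-2\rho)n/5$ knot-free intervals whose second difference has norm at least $t$.

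The three samples of each such interval carry error at least $t^2/6$, and a sample is counted at most twice. Hence $E(h)\ge\gamma n$ for a suitable $\gamma$.

Narrow hats with three knots each remove the $j$ largest residuals. So $E(h)\le(1-j/n)E(h-3j)$, which gives the second inequality. $\square$

*Proof of Theorem 1(a).* Order the inputs and take a minimizing sequence for the clean loss. After small perturbations, no knot is an input. Let $s_i$ be the slope at $x_i$, and let $\bar s_i$ be the slope of the chord over the gap $(x_i,x_{i+1})$. Then

$$s_i=\bar s_i=s_{i+1}\ \text{ if the gap has no knot},\qquad \bar s_i\in[s_i,s_{i+1}]\ \text{ if it has one}, \tag{4}$$

where $[\cdot,\cdot]$ denotes a segment in $\mathbb R^k$.

Conversely, slopes satisfying (4) and a value at $x_1$ define a spline with those chord slopes and no additional knots. In a one-knot gap with $\bar s_i=\lambda s_i+(1-\lambda)s_{i+1}$, put the knot at $x_i+\lambda(x_{i+1}-x_i)$. In a gap allowed two or more knots, use slopes $s_i$ and $s_{i+1}$ on the outer thirds and join the pieces.

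Pass to a subsequence along which the number of knots in each gap is constant and the fitted values converge to $v_1,\dots,v_n$. Assume also that each $s_i$ either converges or tends to infinity with a limiting direction. From now on, convergent slopes denote their limits. Condition (4) persists on gaps between two convergent slopes.

A *run* is a maximal set $\{i_0,\dots,i_1\}$ of indices with diverging slopes joined by one-knot gaps. No knot-free gap touches a run. Call its left end *tight* if the preceding gap has one knot and $\bar s_{i_0-1}\ne s_{i_0-1}$. Define a tight right end by a one-knot gap with $\bar s_{i_1}\ne s_{i_1+1}$. At an end that is not tight, (4) places no restriction on the run. We now assign finite slopes to every run.

*Case 1: some end is not tight.* If it is the left end, take $s_i=\bar s_i$ throughout the run, with $\bar s_n:=0$. Otherwise take $s_i=\bar s_{i-1}$. In both cases (4) holds.

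*Case 2: both ends are tight.* Let $e$ be the limiting direction of $s_{i_0}$. Consecutive slopes in the run have opposite limiting directions, since the segment between them contains a bounded point. Taking limits in (4) at the ends gives

$$\bar s_{i_0-1}-s_{i_0-1}=\mu e,\qquad \bar s_{i_1}-s_{i_1+1}=\mu'(-1)^{i_1-i_0}e,\qquad \mu,\mu'>0. \tag{5}$$

For small $\delta>0$, set $s_{i_0}=e/\delta$ and $s_{i+1}=2\bar s_i-s_i$ within the run. Then $s_i=(-1)^{i-i_0}e/\delta+O(1)$. Replace $\bar s_{i_0-1}$ by $s_{i_0-1}+\mu\delta(s_{i_0}-s_{i_0-1})$, and do the same at the right end using $\mu'$. By (5), these changes are $O(\delta)$, and they make (4) hold.

We obtain a spline $f_\delta$ with $f_\delta(x_i)=v_i+O(\delta)$ for all $i$. At an input in a Case 2 run, it is affine with slope $\pm e/\delta+O(1)$ on a neighborhood of radius $\Omega(\delta)$. At every other input, it has bounded slope on a fixed neighborhood.

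For $i$ in a Case 2 run, adding a small multiple of $e$ to $v_i$ preserves the form of (5). The same construction shows that the modified values are also limits of fitted values. Minimality therefore gives $v_i-y_i\perp e$.

Expanding the squares and using this orthogonality, we get for $\epsilon=o(\delta)$

$$\widehat R(f_\delta,\epsilon)\le\widehat R_S(0)+O(\delta+\epsilon^2/\delta^2).$$

Take $\delta=\epsilon^{2/3}$. $\square$

*Proof of Theorem 1(b).* Set

$$\beta=\sqrt{\gamma/24},\qquad \zeta=\beta/100,\qquad B=2\sqrt{\Gamma+1},\qquad J=100B,\qquad N=K^7,$$

where the integer $K\ge3$ is chosen in Step 2 and depends only on $(\rho,k)$. Vectors in $\mathbb R^2$ are padded with zeros if $k>2$.

Divide the inputs into disjoint blocks of $2N+1$ consecutive points, each indexed by $t=-N,\dots,N$. Call a block a *site* if $\sum_t|y_t-g(t)|^2\le\zeta^2$, where

$$g(t)=0\ \ (t<0),\qquad g(0)=(J/2,-\beta),\qquad g(t)=J(1,t)\ \ (t>0).$$

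Blocks are sites independently, with a fixed positive probability. So, with probability tending to 1, Lemma 1 holds and the number $M$ of sites is at least a constant times $n$.

Fix a spline $f$ with at most $h$ knots, and write its total error as $E(h)+\mathcal E$. If $\mathcal E\ge\gamma M/100$, its clean loss already exceeds $\widehat R_S(0)$ by a constant. We may thus assume $\mathcal E<\gamma M/100$.

*Step 1: many sites are fitted well with few knots.* We can overwrite $f$ on a site by the two affine pieces of $g$, joined by a very narrow ramp with $\lambda=1/2$. Including short connections at both ends, this uses six knots and leaves error at most $2\beta^2$ on the site.

Overwrite all sites and use $E(h)\le E(h+6M)+\Gamma M$. This shows that the original errors on the sites sum to at most $\mathcal E+(\Gamma+2\beta^2)M\le(\Gamma+1)M$. Hence at least $3M/4$ sites have error at most $B^2$.

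Call a site *wasteful* if a change of $f$ within distance $1/4$ of $[-N,N]$ saves at least one knot and adds at most $2\beta^2$ to the error. If $3j$ sites are wasteful, Lemma 1 gives $\gamma j\le\mathcal E+6j\beta^2$, so $3j\le M/25$.

For large $n$, at least $M/2$ sites therefore have error at most $B^2$ and are not wasteful. Call them *good*.

*Step 2: a good site contains a ramp.* A good site has at most six knots in $[-N,N]$, since otherwise overwriting saves a knot. So for some $Q\in\{1,K,\dots,K^6\}$ there is no knot in $Q<|t|<KQ$. Let $f_-$ and $f_+$ be the affine pieces of $f$ on these two intervals.

The affine map $f_+(t)-J(1,t)$ has sum of squared norms at most $4B^2$ on the integers in $[Q,KQ]$. Its norm on $[-Q,Q]$ is thus at most $C_0B/\sqrt{KQ}$, with $C_0$ absolute. The same argument applies to $f_-$. Choose $K$ so that

$$|f_-(t)|\le\zeta/\sqrt Q,\qquad |f_+(t)-J(1,t)|\le\zeta/\sqrt Q\qquad(|t|\le Q). \tag{6}$$

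Joining $f_-$ to $f_+$ by a very narrow centered ramp uses two knots. It leaves error at most $(\beta+3\zeta)^2\le2\beta^2$ on $[-Q,Q]$. Hence $f$ has at most two knots there.

Since $|f(0)-g(0)|\le B+\zeta$, the value $f(0)$ equals neither $f_-(0)$ nor $f_+(0)$. So there is exactly one knot on each side of 0, and (2) applies with some $\lambda$ and $\delta$.

By (6), $D(0)$ and $D'$ are within $2\zeta$ of $(J,0)$ and $(0,J)$. Also, $f(0)-f_-(0)$ is within $2B=J/50$ of $(J/2,0)$. Then (2) gives $|\lambda-1/2|\le1/20$ and $\lambda(1-\lambda)\delta\le1/20$. Consequently $\delta\le1/4$, and 0 is the only input on the ramp.

*Step 3: the cost of the ramp.* Let $\Pi$ be the projection orthogonal to $D(0)$, and put

$$\nu=\Pi\big(f_-(0)+D(0)/2-y_0\big).$$

By (6), $\nu$ is within $3\zeta$ of $(0,\beta)$, and $\Pi D'$ is within $5\zeta$ of $(0,J)$. Thus $\langle\nu,\Pi D'\rangle\ge\beta J/2$, and

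$$|f(0)-y_0|^2\ge|\nu+\lambda(1-\lambda)\delta\,\Pi D'|^2\ge|\nu|^2+\beta J\delta/5.$$

The minimum of $|f_-(0)+\lambda'D(0)-y_0|$ is $|\nu|$, attained at some $\lambda'\in(0,1)$. Narrowing the ramp with this $\lambda'$ brings the error at 0 arbitrarily close to $|\nu|^2$. It changes no other fitted value and adds no knot. Doing so at all good sites yields

$$\mathcal E\ge\frac{\beta J}{5}\sum_{\rm good}\delta.$$

On $[-\delta/3,\delta/3]$, the original $f$ is affine with slope of norm at least $J/(2\delta)$. One of the attacks $\pm\min(\epsilon,\delta/3)$ therefore raises the loss at 0 by at least $J^2\min(\epsilon,\delta/3)^2/(4\delta^2)$. For a constant $c'>0$ and all $\epsilon\le1$, we conclude that

$$n\big(\widehat R(f,\epsilon)-\widehat R_S(0)\big)\ge c'\sum_{\rm good}\Big(\delta+\min\{1,\epsilon^2/\delta^2\}\Big)\ge\frac{c'M}{2}\,\epsilon^{2/3}.\qquad\square$$

For Remark 1, note that networks without a skip connection are splines with at most $h$ knots. On $[1,n]$ they represent every spline with $h-1$ knots. By Lemma 1, their clean infimum is at most $(E(h)+\Gamma)/n$.

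### A.2 Theorem 2

We first state the trade-off behind both parts. For vector responses, put

$$\eta=\max_i|f(x_i)-y_i|,\qquad \omega=\max_i\max_{\|z\|\le\epsilon}|f(x_i+z)-f(x_i)|.$$

**Lemma 2.** *For $h\ge5$, $k\ge2$ and integers $p,q\ge1$, there are a data set with integer entries and constants $\eta_0,c,C>0$ such that, for every $\epsilon\ge0$:*

- *(i) for each $u\in(0,1)$, some network (1) has $\eta\le u^q$ and $\omega\le C\epsilon u^{-p}$;*
- *(ii) every network (1) with $\eta+\omega\le\eta_0$ has $\omega\,\eta^{p/q}\ge c\,\epsilon$.*

*Proof of Lemma 2.* It suffices to treat $k=2$ and pad the responses with zeros. Put $r=h-2$ and name the nodes $1,\dots,r,+,-$. Write $g_j(x)=w_j^\top x+b_j$, and call node $j$ active where $g_j>0$. Set

$$\bar a_1=(-1,0),\qquad \bar a_2=(0,-1),\qquad \bar a_j=2^{j-2}(1,1)\quad(3\le j\le r),$$

and let $\Lambda=2^h$ and $D(t)=\Lambda(1,t)$. The subset sums of the $\bar a_j$ are distinct integer vectors. Any two differ by at most $\Lambda/8$ in each coordinate.

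*Step 1: the data.* Let $e_0$ be a coordinate vector and $o=-2he_0$. The *base samples* have inputs $te_0$, for $t\in\{-3,\dots,8r+2\}\setminus\{0\}$, and responses

$$\mathbf 1\{t>0\}D(t)+\sum_{j=1}^r\bar a_j\phi(t-8j). \tag{7}$$

The other samples come from three constructions.

- A *probe* at $z$ has inputs $z+te_0$ for $t=0,\dots,h+1$. Its responses are $t\bar a_j$ if it has type $j\le r$, and $D(t+1)$ if it has type $\pm$.
- A *$j$-link* between $z$ and $z'$ introduces a new coordinate vector $e$, and places probes of type $j$ at $z+e$ and $z'+e$.
- A *test* introduces a new coordinate vector $e$ and the input $T=o+e$, with response 0. Its mirror is $T'=o-e$. A *copy test* also has a probe of type $\pm$ at $T'$, and $j$-links between $T$ and $o$ for $4\le j\le r$. A *product test* instead has the sample $(T',(-1,1))$, and such links for $3\le j\le r$.

Use copy tests $C_{-p},\dots,C_q$ and product tests $P_{-p},\dots,P_{q-1}$. Join $P_i$ to $C_i$ by a 1-link, and to $C_{i+1}$ by a 2-link. Finally, add 1-links between $C_0$ and $9e_0$, and between $C_q$ and $8e_0$.

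*Step 2: proof of (i).* Take $a_0=0$. For $j\le r$, take $a_j=\bar a_j$ and $g_j(te_0)=t-8j$. Also take

$$a_+=\frac{\Lambda(1,u)}{1+u},\quad g_+(te_0)=t+1,\qquad a_-=\frac{\Lambda(-1,1)}{1+u},\quad g_-(te_0)=t-u.$$

These fit the base samples exactly.

The new coordinate of a test lets us prescribe, for each node, either $g_j(T)$ or $g_j(T')$, subject to $g_j(T)+g_j(T')=2g_j(o)$. Choose

$$g_1(C_i)=g_2(C_i)=2g_3(C_i)=u^i,\qquad g_\pm(C_i')=g_\pm(e_0),$$

$$g_1(P_i)=u^i,\quad g_2(P_i)=u^{i+1},\quad g_+(P_i)=\frac{(1+u)u^i}{\Lambda},\quad g_-(P_i')=\frac{1+u}{\Lambda}.$$

Give all other nodes weight zero on that coordinate. A node prescribed at one of $T,T'$ is inactive at the other, and nodes $1,\dots,r$ are inactive on the probes of type $\pm$. Substitution shows that the tests, mirrors and these probes are fitted exactly.

For a $j$-link between $z$ and $z'$, give node $j$ the weight $-g_j(z')$ on the new coordinate. Give the other nodes negative weights large enough to be inactive on both probes. The link is fitted exactly when $g_j(z)=g_j(z')$. This holds for every link except the last, where the error is $u^q$.

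All input weights can be taken $O(u^{-p})$, and the output weights are bounded. This proves (i).

*Step 3: the base samples determine the nodes.* Now take any network with $\eta+\omega$ sufficiently small. The constants in $O(\cdot)$ depend only on $(h,p,q)$.

The map $t\mapsto f(te_0)$ has a knot in each window $(8j-1,8j+1)$, since its second difference there is $\bar a_j+O(\eta)$. It has at least two knots in the window $(-2,2)$. Otherwise, $b^\top f$ would be affine on $[-2,2]$ for some unit vector $b$. The samples at $t=-2,-1,1,2$ would then make both $b^\top(1,1)$ and $b^\top(1,2)$ of order $O(\eta)$, which is impossible.

This accounts for all $h$ nodes. Name them by their knots $t_j$, with $-2<t_+<t_-<2$. Rescale them so that $g_j(te_0)=\pm(t-t_j)$, which makes $a_j$ the jump in slope at $t_j$.

Each affine piece outside the windows contains two samples, so its coefficients agree with those of (7) up to $O(\eta)$. Subtracting neighboring pieces gives

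$$a_j=\bar a_j+O(\eta),\qquad t_j=8j+O(\eta)\qquad(j\le r),$$

and $a_+(t-t_+)+a_-(t-t_-)=D(t)+O(\eta)$ coefficientwise. Therefore

$$a_++a_-=(0,\Lambda)+O(\eta),\qquad a_\pm=\pm\frac{D(t_\mp)+O(\eta)}{t_--t_+}. \tag{8}$$

In particular, each of $a_+$, $a_-$ and $a_++a_-$ has a coordinate of size at least $\Lambda/4-O(\eta)$. Together with the distinct subset sums of the $\bar a_j$, this gives

$$\Big|\sum_{j\in F}a_j-\sum_{j\in F_0}a_j\Big|\ge\frac12 \tag{9}$$

whenever $F\ne F_0$ and $F_0$ contains both or neither of the nodes $+,-$.

To the left of all windows, the slope is $O(\eta)$. It also equals $-\sum_{j\in F}a_j$, where $F$ is the set of nodes active there. By (9), $F$ is empty. Hence $g_j(te_0)=t-t_j$ for all nodes, $a_0=O(\eta)$, and $g_j(o)\le2-2h$.

*Step 4: probes and tests enforce (3).* A probe contains $h+1$ open unit intervals, so on one of them no $g_j$ vanishes. By (9), the active set on this interval is $\{j\}$ for type $j$, and $\{+,-\}$ for type $\pm$.

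For a probe of type $j$ at $z$, the response at an endpoint of the interval gives $g_j(z)=O(\eta)$. Thus a $j$-link forces $g_j(z)=g_j(z')+O(\eta)$. For type $\pm$, we obtain $g_j(z)\le0$ for $j\le r$, and $g_\pm(z)\ge-h-1$.

For a test $T$, write $X(T)=\phi(g_1(T))$ and $Y(T)=\phi(g_2(T))$. At a copy test, $g_\pm(T)=2g_\pm(o)-g_\pm(T')<0$, and the links make nodes $4,\dots,r$ inactive. So

$$X(T)a_1+Y(T)a_2+\phi(g_3(T))a_3=O(\eta). \tag{10}$$

At a product test $P_i$, nodes $3,\dots,r$ are inactive at both $P_i$ and $P_i'$. The links to the copy tests give

$$g_1(P_i')=g_1(C_i')+O(\eta)\le O(\eta),\qquad g_2(P_i')=g_2(C_{i+1}')+O(\eta)\le O(\eta).$$

The first coordinate of $f(P_i')$ is close to $-1$, while that of $a_+$ is positive. Node $-$ must therefore be active at $P_i'$, and hence inactive at $P_i$. So at a product test,

$$X(T)a_1+Y(T)a_2+\phi(g_+(T))a_+=O(\eta). \tag{11}$$

The basis $(a_1,a_2)$ is well conditioned. The vector $a_3$ is a multiple of $a_1+\kappa a_2$ with $\kappa=1+O(\eta)$. By (8), $a_+$ is a multiple of $a_1+va_2$ with $|v|\le3$. Eliminating the third terms in (10) and (11) gives $Y=\kappa X+O(\eta)$ at copy tests and $Y=vX+O(\eta)$ at product tests. These errors do not grow with $X$ or $Y$, because $\kappa$ and $v$ are exact parameters of the network.

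Put $X_i=X(C_i)$ and $u=v/\kappa$, so that $|u|\le4$. The links now give each equation in (3) up to $O(\eta)$. Iterating,

$$|u|^q=O(\eta),\qquad u^pX_{-p}=1+O(\eta). \tag{12}$$

*Step 5: the attack.* Let $e$ be the coordinate vector of the test $C_{-p}$. By (12), $X_{-p}>0$, so $w_1^\top e=X_{-p}-g_1(o)\ge X_{-p}$.

The shifted network $f(\cdot+\epsilon e)$ fits the base samples within $\eta+\omega$, so Step 3 applies to it. Its vectors $a_j$ are unchanged, and by (9) the knot in $(7,9)$ still belongs to node 1.

The difference between the affine pieces on the two sides of this window thus changes by $\epsilon(w_1^\top e)a_1$. This difference is a fixed linear function of the values at $t=6,7,9,10$, each of which changes by at most $\omega$. Hence $\epsilon X_{-p}=O(\omega)$. By (12),

$$\epsilon/2\le\epsilon|u|^pX_{-p}=O(\omega\,\eta^{p/q}).\qquad\square$$

*Proof of Theorem 2.* (a) Rationality is necessary by Proposition 1. For the data of Lemma 2, $\widehat R(f,\epsilon)\asymp\eta^2+\omega^2$ uniformly in $f$, and $\widehat R_S(0)=0$.

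Part (i) with $u^{p+q}=\epsilon$ gives $G(\epsilon)=O(\epsilon^{2q/(p+q)})$. By part (ii), every network has either $\eta+\omega>\eta_0$ or $\max(\eta,\omega)^{1+p/q}\ge c\epsilon$. This is the matching lower bound. The numbers $2q/(p+q)$ exhaust the rationals in $(0,2)$.

(b) Repeat each input $x_i$ of Lemma 2 with all $k+1$ labels, using integer multiplicities proportional to $(2^{y_{i1}},\dots,2^{y_{ik}},1)$. Write the network as $(\log2)f$, and define $\eta,\omega$ from $f$ and the vectors $y_i$ as before.

The clean loss at $x_i$ is a coercive function of $f(x_i)$ with positive definite Hessian, minimized at $y_i$. By (i), these minima are approached simultaneously. So the excess clean loss is of order $\eta^2$ for small $\eta$, and bounded away from zero otherwise.

The attack adds at most $O(\omega)$, since the loss is Lipschitz. When $\eta\le1$, it also adds at least a constant times $\min(\omega,1)$. Indeed, softmax is a diffeomorphism from $\mathbb R^k$ onto the open simplex, so some perturbation moves a vector of class probabilities by this order. The probability of some class drops by the same order, and we apply the perturbation to a sample of that class.

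Thus $\widehat R((\log 2)f,\epsilon)-\widehat R_S(0)\asymp\eta^2+\omega$ when $\eta+\omega$ is small, and it is bounded away from zero otherwise. Part (i) with $u^{p+2q}=\epsilon$, together with part (ii), gives $G(\epsilon)=\Theta(\epsilon^{2q/(p+2q)})$. These exponents exhaust the rationals in $(0,1)$. $\square$

### A.3 Propositions 1, 2 and 3

*Proof of Proposition 1.* We have $G\ge0$, and the loss of each fixed network is continuous in $\epsilon$. Hence $G(\epsilon)\to0$ as $\epsilon\downarrow0$.

We use two standard facts (Bochnak et al., 1998). Finite suprema and infima of semialgebraic functions over semialgebraic families of sets are semialgebraic. A semialgebraic function of one variable agrees on some $(0,\epsilon_0)$ with a convergent Puiseux series. The first fact applies to $G$, and the second gives the expansion. $\square$

*Proof of Proposition 2.* Rescale so that $a_j\in\{-1,1\}$ for $j\ge1$. Fix these signs and the weak signs of all $w_j^\top x_i+b_j$. The remaining parameters range over a polyhedral cone, on which the fitted values are linear. There are finitely many such cones, so choose one with the smallest clean infimum.

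Linear images of polyhedral cones are closed. Thus the square loss attains its infimum, and the minimizing network gives $G(\epsilon)=O(\epsilon)$.

For the cross-entropy loss, write $y_i=\pm1$ and let $\mathcal K$ be the cone of margin vectors $(y_if(x_i))_i$. Choose a nonnegative $m^\circ\in\mathcal K$ with maximal support $I$. The projection of $\mathcal K$ onto the coordinates outside $I$ contains no nonzero nonnegative vector, since adding a large multiple of $m^\circ$ to a preimage would enlarge $I$. The loss on those coordinates is therefore coercive on this closed cone, and attains its minimum at the projection of some $\bar m\in\mathcal K$.

Let $\bar\theta$ and $\theta^\circ$ be parameters in the cone with margins $\bar m$ and $m^\circ$. The network with parameters $\bar\theta+t\theta^\circ$ has excess clean loss $O(e^{-ct})$ for some $c>0$, and Lipschitz constant $O(1+t)$. Take $t=c^{-1}\log(1/\epsilon)$. $\square$

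*Proof of Proposition 3.* The function $G$ is nondecreasing, and its Puiseux expansion makes it continuous and strictly increasing near 0. So $G(\epsilon^*)=\Delta$ for small $\Delta$, and $\epsilon^*\to0$. Uniformly over $\epsilon_1\le\epsilon^*$,

$$\Delta/G(\epsilon_1)=(1+o(1))(\epsilon^*/\epsilon_1)^\alpha,$$

which proves the first claim. Moreover $\widehat\alpha=\alpha+O(\epsilon_1^\tau)$, so

$$\log\frac{\widetilde\epsilon}{\epsilon^*}=\Big(\frac{\alpha}{\widehat\alpha}-1\Big)\log\frac{\epsilon^*}{\epsilon_1}+o(1)=O\Big(\epsilon_1^\tau\log\frac1{\epsilon_1}\Big)+o(1)\to0.\qquad\square$$
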